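# A short proof of the RLT hull theorem for simplices, with an application to the pooling problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The standard relaxation of the pooling problem rests on the convex hull of the points $(x,y,xy^\top)$ with $x$ in a simplex and $y$ in a polyhedron. A theorem of Gupte identifies the closure of this hull with the level-1 RLT relaxation. Here the relaxation keeps the constraints on $x$, and the equations of the simplex describe its affine hull. We prove the theorem with one matrix factorization and one explicit convex combination. The proof uses no duality, disjunctive programming, extreme point analysis or recession cones, and it treats bounded and unbounded polyhedra alike. For pooling networks with finite capacities, we recover the facts that the $pq$-relaxation convexifies each pool and dominates the $p$-relaxation.

**Keywords** Pooling problem · Bilinear program · Convexification · Reformulation-Linearization Technique

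## 1 Introduction

The pooling problem (Haverly, 1978) asks for a cheapest flow in a network where materials are mixed in intermediate tanks and the final blends must meet quality bounds. It is nonconvex because the proportions in a tank multiply the flows that leave it. The proportions lie in a simplex and the flows in a polyhedron, so one is led to convexify all products between two such vectors.

The Reformulation-Linearization Technique (RLT) of Sherali and Adams (1990) relaxes these products by multiplying constraints in pairs. Theorem 3.1 of Gupte et al. (2017), quoted there from the working paper Gupte (2016), says that one round of RLT gives the closed convex hull. From it, Gupte et al. derive a decomposition rule (their Corollary 3.1) and their comparison of the $p$- and $pq$-relaxations (their Proposition 3.2). That comparison strengthens results of Tawarmalani and Sahinidis (2002) and Alfaki and Haugland (2013). We have not seen the working paper, and we use the statement in Gupte et al. (2017).

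We know of three routes to results of this kind. The first restricts $x$ to the vertices of the simplex, applies the theorem of Balas (1998) on unions of polyhedra, and matches the disaggregated variables with the linearized products. See Tawarmalani (2024, §2) for this approach over compact sets, and Davarnia et al. (2017) for the product of a polytope and a simplex. The second, used by Dey et al. (2019) for bounded rank-one sets, finds the extreme points by perturbation.

The third route is the shortest and the closest to ours. The minimal and maximal tensor products of two cones agree when one cone is simplicial (Namioka and Phelps, 1969). Aubrun et al. (2021, easy direction of Theorem A) prove this by expanding a tensor along the extreme rays, testing it against the dual basis, and applying the bipolar theorem. Their statement concerns closed, pointed, full-dimensional cones and products of *all* valid inequalities. Deriving the RLT theorem from it takes three further steps:

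- Farkas' lemma, to pass from the listed inequalities to all valid ones;
- a reduction to pointed, full-dimensional cones;
- a treatment of the terms that are directions rather than points.

Our contribution is a direct proof of the full theorem that needs none of these steps, nor the dual basis or the bipolar theorem. It works with the constraints as they are listed and shows that a single matrix is nonnegative. The columns of this matrix are handled by the simplex, and its rows supply points of the polyhedron.

Two ingredients are borrowed. Expansion along the vertices comes from the tensor argument above. Shifting a weight away from zero is a familiar device for hulls of unions (cf. Rockafellar, 1970, §§8–9). For a standard simplex and a polytope, the construction reduces to the usual division by $x_i$, and we claim no novelty for that case.

The sets are defined in §2. The theorem is proved in §3.1 and applied to the pooling problem in §3.2.

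**Notation** For a vector $x$, let $\hat x=\binom{1}{x}$. Inequalities between matrices are entrywise. We write $\operatorname{conv}(\cdot)$ for the convex hull, $\operatorname{cl}$ for the closure, and $\Delta_r=\{q\in\mathbf R^r_+:\sum_i q_i=1\}$. A dot in a subscript, as in $y_{l\cdot}$, ranges over all values of that index.

## 2 Problem formulations

### 2.1 Bilinear terms over a simplex

Let
$$X=\{x\in\mathbf R^m: E\hat x=0,\ G\hat x\ge 0\},\qquad Y=\{y\in\mathbf R^n: H\hat y\ge 0\}.$$
Here $X$ is a simplex with vertices $a_0,\dots,a_\kappa$, where $1\le\kappa\le m$, and the equations $E\hat x=0$ describe its affine hull. Redundant constraints are allowed. The polyhedron $Y$ is arbitrary, with any equations written as pairs of inequalities. We include the trivial inequality $1\ge0$ as a row $(1,0,\dots,0)$ of $H$. The set to be convexified is
$$\mathcal W=\{(x,y,w): x\in X,\ y\in Y,\ w=xy^\top\}.\tag{1}$$

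Identify a triple $(x,y,w)$ with the matrix
$$M=\begin{pmatrix}1&y^\top\\ x&w\end{pmatrix},$$
so that $\mathcal W$ consists of the matrices $\hat x\hat y^\top$ with $x\in X$ and $y\in Y$.

The level-1 RLT relaxation keeps the constraints of $X$, multiplies each equation of $X$ by each $y_j$, and multiplies each inequality of $X$ by each inequality of $Y$. It then substitutes $w$ for $xy^\top$. In matrix form,
$$\operatorname{RLT1}(\mathcal W)=\{(x,y,w): EM=0,\ GMH^\top\ge0\}.\tag{2}$$
The constraints $x\in X$ come from the first column of $M$ and the trivial row of $H$. We do not impose $y\in Y$, which will follow. Remark 3.1 explains why the conventions on $X$ are needed.

Let $V$ be the matrix with columns $\hat a_0,\dots,\hat a_\kappa$. Since the vertices lie in $X$, we have $EV=0$ and $GV\ge0$.

**Observation 2.1** *If $Eu=0$, then $u$ lies in the column space of $V$.*

*Proof* Add a multiple of $\hat a_0$ to make the leading entry of $u$ equal to 1. The result is $\hat x$ for some $x$ in the affine hull of the vertices. □

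### 2.2 The pooling problem

Consider an acyclic network with inputs $I$, pools $L$ and outputs $J$, whose arcs go from $I\cup L$ to $L\cup J$. Flow variables $y_{ij}$ exist only on arcs, and terms that refer to absent arcs are omitted. All node capacities $u_i$ and arc capacities $u_{ij}$ are finite and nonnegative. Let $F$ be the polytope of nonnegative flows that respect the capacities and are conserved at the pools. The cost of a flow is $c^\top y$.

Let $I_l\ne\emptyset$ be the set of inputs with a path to pool $l$. Input $i$ has level $\lambda_{ik}$ of specification $k$, and output $j$ accepts levels in $[\mu^{\min}_{jk},\mu^{\max}_{jk}]$. The outflows of pool $l$ lie in
$$Y_l=\Big\{y_{l\cdot}:\ \sum_j y_{lj}\le u_l,\ \ 0\le y_{lj}\le u_{lj}\ \ \forall j\Big\}.$$
A pool is described either by its concentrations $p$ or by its input proportions $q$:
$$P_l=\Big\{(p_{l\cdot},y_{l\cdot},w_{l\cdot\cdot}):\ \min_{i\in I_l}\lambda_{ik}\le p_{lk}\le\max_{i\in I_l}\lambda_{ik},\ \ y_{l\cdot}\in Y_l,\ \ w_{lkj}=p_{lk}y_{lj}\ \ \forall k,j\Big\},$$
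$$Q_l=\big\{(q_{\cdot l},y_{l\cdot},v_{\cdot l\cdot}):\ q_{\cdot l}\in\Delta_{|I_l|},\ \ y_{l\cdot}\in Y_l,\ \ v_{ilj}=q_{il}y_{lj}\ \ \forall i,j\big\}.$$

In the first description, the balance and quality constraints are
$$\sum_{i\in I}\lambda_{ik}y_{il}+\sum_{l'\in L}w_{l'kl}=\sum_j w_{lkj}\qquad\forall l\in L,\ \forall k,\tag{3a}$$
$$\mu^{\min}_{jk}\sum_t y_{tj}\le\sum_{i\in I}\lambda_{ik}y_{ij}+\sum_{l\in L}w_{lkj}\le\mu^{\max}_{jk}\sum_t y_{tj}\qquad\forall j\in J,\ \forall k.\tag{3b}$$
In the second they are
$$y_{il}+\sum_{l'\in L:\,i\in I_{l'}}v_{il'l}=\sum_j v_{ilj}\qquad\forall l\in L,\ i\in I_l,\tag{4a}$$
$$\mu^{\min}_{jk}\sum_t y_{tj}\le\sum_{i\in I}\lambda_{ik}y_{ij}+\sum_{l\in L}\sum_{i\in I_l}\lambda_{ik}v_{ilj}\le\mu^{\max}_{jk}\sum_t y_{tj}\qquad\forall j\in J,\ \forall k.\tag{4b}$$

## 3 Polyhedral relaxations

### 3.1 General bilinear programs

**Theorem 3.1** (Gupte, 2016) *Let $X\subset\mathbf R^m$ be a $\kappa$-simplex, $1\le\kappa\le m$, and let $Y\subseteq\mathbf R^n$ be a polyhedron, both described as in §2.1. Then*
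$$\operatorname{cl}\operatorname{conv}(\mathcal W)=\operatorname{RLT1}(\mathcal W).$$

*Proof* The set (2) is closed, is convex and contains $\mathcal W$, so it contains $\operatorname{cl}\operatorname{conv}(\mathcal W)$. Conversely, let $M$ satisfy (2). Since $EM=0$, Observation 2.1 gives a factorization $M=VD$.

*Columns.* We claim that $DH^\top\ge0$. Let $\gamma$ be a column of this matrix, so that $GV\gamma\ge0$ by (2). Choose an index $t$, raise $\gamma_t$ until the entries have a positive sum, and divide by that sum. Since $GV\ge0$ and $EV=0$, the resulting vector $\gamma'$ satisfies $GV\gamma'\ge0$ and $EV\gamma'=0$. Thus $\sum_s\gamma'_sa_s\in X$, and $\gamma'\ge0$ because barycentric coordinates in a simplex are unique. Hence $\gamma_s\ge0$ for all $s\ne t$. As $\kappa\ge1$, a second choice of $t$ covers the remaining entry.

*Rows.* Let $d_0^\top,\dots,d_\kappa^\top$ be the rows of $D$. By the claim, $Hd_s\ge0$, and in particular each $d_s$ has a nonnegative leading entry. The first row of $M=VD$ reads $\hat y=\sum_s d_s$, so $H\hat y\ge0$ too. For $\varepsilon>0$, the vector $d_s+\varepsilon\hat y$ therefore satisfies $H(d_s+\varepsilon\hat y)\ge0$ and has a positive leading entry $\theta_s$. So it equals $\theta_s\hat y^s$ for some $y^s\in Y$, and
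$$M+\varepsilon\sum_{s=0}^{\kappa}\hat a_s\hat y^\top=\sum_{s=0}^{\kappa}\theta_s\,\hat a_s(\hat y^s)^\top.\tag{5}$$
The top left entry gives $\sum_s\theta_s=1+(\kappa+1)\varepsilon$. After division by this number, the right side of (5) lies in $\operatorname{conv}(\mathcal W)$, and the left side tends to $M$ as $\varepsilon\to0$. □

If $Y$ is a polytope, then $\mathcal W$ and its convex hull are compact, so the closure can be dropped. This gives the decomposition rule.

**Corollary 3.1** *Let $X$ be as in Theorem 3.1 and let $Y_1,\dots,Y_\tau$ be polytopes. In the space of the variables $(x,y^1,\dots,y^\tau,w^1,\dots,w^\tau)$, define $\mathcal W^t$ by $x\in X$, $y^t\in Y_t$ and $w^t=x(y^t)^\top$. Then*
$$\operatorname{conv}\Big(\bigcap_t\mathcal W^t\Big)=\bigcap_t\operatorname{conv}(\mathcal W^t)=\bigcap_t\operatorname{RLT1}(\mathcal W^t).$$

*Proof* The set $\bigcap_t\mathcal W^t$ has the form (1) with $Y=\prod_tY_t$. Each of its RLT constraints involves at most one index $t$, so its relaxation is $\bigcap_t\operatorname{RLT1}(\mathcal W^t)$. Apply Theorem 3.1 to $\prod_tY_t$ and to each $Y_t$. □

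**Remark 3.1** The closure and the two conventions on $X$ cannot be omitted in general.

Take $X=[0,1]$ and $Y=\mathbf R_+$. The products alone give $0\le w\le y$ and leave $x$ free, so the constraints of $X$ must be kept. The point $(0,1,1)$ satisfies (2) but is not in $\operatorname{conv}(\mathcal W)$, where $x=0$ forces $w=0$. So the closure is needed.

Next take $X=[0,1]\times\{0\}$, described by inequalities only, and $Y=\mathbf R$. The relaxation leaves $w_2$ free, although $w_2=0$ on $\mathcal W$. So the equations must describe the affine hull, a condition also noted by Tawarmalani (2024, Remark 1).

This last convention can be dropped when $Y$ is nonempty and contains no line. Indeed, each column $u$ of $MH^\top$ satisfies $Eu=0$ and $Gu\ge0$. Adding a large multiple of $\hat a_0$ turns $u$ into a positive multiple of $\hat x'$ for some $x'\in X$, so $u$ lies in the column space of $V$. Since $H$ now has full column rank, the same holds for the columns of $M$. Thus $M=VD$, and the rest of the proof is unchanged.

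**Remark 3.2** The proof treats the rows of $H$ one at a time. It therefore applies to any closed convex set $Y$ given by a possibly infinite family of linear inequalities.

### 3.2 $p$- and $pq$-relaxations

The $p$-relaxation imposes $y\in F$, the constraints (3), and membership in $\operatorname{RLT1}(P_l)$ for every pool. Here $\operatorname{RLT1}(P_l)$ is formed as in (2), with the box of concentrations in place of $X$. We use only that it is convex and contains $P_l$.

The $pq$-relaxation imposes $y\in F$, the constraints (4), and, for every pool $l$,
$$q_{\cdot l}\in\Delta_{|I_l|},\qquad\sum_{i\in I_l}v_{ilj}=y_{lj}\ \ \forall j,\qquad\sum_jv_{ilj}\le u_lq_{il}\ \ \forall i,\qquad0\le v_{ilj}\le u_{lj}q_{il}\ \ \forall i,j.\tag{6}$$
Let $z^p$ and $z^{pq}$ be the minimum of $c^\top y$ over the two relaxations.

**Proposition 3.2** (Gupte et al., 2017) *For every network as in §2.2,*
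$$z^p\le z^{pq}=\min\big\{c^\top y:\ y\in F,\ (4),\ (q_{\cdot l},y_{l\cdot},v_{\cdot l\cdot})\in\operatorname{conv}(Q_l)\ \ \forall l\in L\big\}.$$

*Proof* System (6) is (2) for $X=\Delta_{|I_l|}$ and $Y=Y_l$. If $|I_l|\ge2$, it describes $\operatorname{conv}(Q_l)$ by Theorem 3.1, since $Y_l$ is a polytope. If $|I_l|=1$, both sets equal $\{(1,y,y):y\in Y_l\}$. This proves the equality.

For the inequality, take a point $(q,y,v)$ of the $pq$-relaxation and set
$$p_{lk}=\sum_{i\in I_l}\lambda_{ik}q_{il},\qquad w_{lkj}=\sum_{i\in I_l}\lambda_{ik}v_{ilj}.$$
This linear map fixes $y$ and sends $Q_l$ into $P_l$. Hence it sends $\operatorname{conv}(Q_l)$ into $\operatorname{conv}(P_l)\subseteq\operatorname{RLT1}(P_l)$. It also turns (4b) into (3b).

Finally, multiply (4a) by $\lambda_{ik}$ and sum over $i\in I_l$. This gives (3a), because an arc $(i,l)$ from an input implies $i\in I_l$, and an arc $(l',l)$ from a pool implies $I_{l'}\subseteq I_l$. So $(p,y,w)$ lies in the $p$-relaxation and has the same cost. □

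**Remark 3.3** The proof in Gupte et al. (2017) asserts that the models with $\operatorname{conv}(Q_l)$ and with $\operatorname{conv}(P_l)$ admit the same flows. Only the inclusion shown above is needed, and it can be strict.

Let inputs 1 and 2, with levels $(1,0)$ and $(0,1)$, feed a pool $l$ that serves outputs $a$ and $b$. Let input 3, with levels $(0,0)$, feed $a$ directly. All capacities are 2. Output $a$ requires both levels to be 0, and $b$ requires both to lie in $[\tfrac12,1]$. Then (4b) and (6) force $y_{la}=0$.

Now consider the point of $P_l$ with $p=(0,0)$ and outflows $(2,0)$, and the point with $p=(1,1)$ and outflows $(0,2)$. Their midpoint, together with $y_{1l}=y_{2l}=1$ and $y_{3a}=0$, satisfies $y\in F$ and (3), and it has $y_{la}=1$.

## 4 Conclusions

The exactness of level-1 RLT over a simplex and a polyhedron comes down to the inequality $DH^\top\ge0$ for the factorization $M=VD$. The simplex gives this inequality column by column, and reading it row by row gives the convex combination (5). The decomposition rule and the comparison of the two pooling relaxations then follow by substitution.
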